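# Lower Bounds on the Number of Storage Functions for Passivating State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The indirect approach to LQR design under a passivity constraint covers the passivating gains by polytopes, each verified with a common quadratic storage function. We bound how much one such function can verify. Consider any plant with $n$ states, $m$ independent control inputs, $p$ ports, and a feedthrough that is zero or has positive definite symmetric part. Fix the gain on a subspace of codimension $q$ containing the input directions. On every such slice, one quadratic storage function verifies at most $2^n(35(m+p)/q)^{mq/2}$ times the volume of the passivity region. For controllable single-input plants and fixed $p$, covering half of the region under a bound on two characteristic coefficients therefore takes at least $n^{n/2}e^{-O(n)}$ polytopes, whatever their shape. The volume bound is sharp up to the constant for $p\ge2m$, and a relaxed vertex test, which is still an LMI, recovers the stated factor. Two examples give the sharp order in a passivity margin, even for nonquadratic storage functions, and show that with three gain entries every convex inner approximation can be arbitrarily small in relative volume.

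*Keywords:* Passivity, state feedback, linear matrix inequalities, lower bounds

## 1. Introduction

A storage function certifies passivity through a dissipation inequality (Willems, 1972). For a fixed storage function, this inequality is affine in the state-feedback gain, so one function certifies a convex set of gains. Gießler et al. (2026) build an LQR design method on this fact. They verify hypercubes of gains at their vertices, inscribe a convex polytope in the union, and optimize over that polytope. They suggest other shapes and adaptive refinement to improve the first step, and they leave higher dimensions as the main open issue. In this paper, we show that the common storage function itself limits the method, regardless of how the polytopes are chosen.

### 1.1 Literature Review

Gießler and Hohmann (2026) observe that the number of cubes grows exponentially with the number of gain entries, and they replace the covering by a local method. Their observation concerns the cube construction and does not exclude a better covering. Lee (2026) studies obstructions to exact LMI reformulations. Chang and Yap (1986) compute the largest convex subset of a polygon.

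For polynomial stability, ellipsoidal and LMI inner approximations are given by Henrion et al. (2003a,b). Vertex-dependent Lyapunov matrices are known to be less conservative than a common one (de Oliveira et al., 1999), and linearization by an equality constraint on the Lyapunov matrix appears in Crusius and Trofino (1999). Our relaxed test combines these two devices. We are not aware of an earlier lower bound on the resulting improvement that holds for every plant.

The volume estimate adapts the Gaussian argument of Gluskin (1989) for intersections of slabs; see also Ball and Pajor (1990). It uses a rational version of a classical lemma of M. Riesz (cf. Borwein and Erdélyi, 1995, Ch. 7), for which we include a proof.

### 1.2 Contributions

Under Assumption 1 below, we obtain the following results.

1. For every plant, we bound the volume that one quadratic storage function verifies on a slice of the gain space (Theorem 5). When the passivity region has finite positive measure, in the sense of Section 3, this bounds the number of polytopes from below (Corollaries 6 and 7).
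2. A relaxed vertex test recovers the stated factor. For $p\ge2m$, there are plants on which no valid test gains more, apart from the constant in the base (Theorem 8).
3. For an explicit single-input plant and a convex set of gains with margin $\varepsilon$, the optimal number of storage functions is $(\Theta(n/\varepsilon))^{(n-1)/2}$, whether or not they must be quadratic (Theorem 9).
4. For $mn=3$, no convex inner approximation can guarantee a fixed share of the passivating gains in a search box (Proposition 10).

The results concern volume, which is the criterion of Gießler et al. (2026) for an inner approximation. They do not bound the LQR cost of the gain that is finally selected.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $X^*$ for the conjugate transpose. Frequencies $\omega$ range over $\mathbb R\cup\{\infty\}$, and $\|X\|_\infty=\max_\omega\|X(j\omega)\|$. Transfer matrices are real, rational, and proper. Lebesgue measure is denoted by $\operatorname{vol}$. A Gaussian matrix or vector has independent standard normal entries.

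## 2. Preliminaries

### 2.1 Frequency-Domain Tools

We use the KYP lemma in the form of Rantzer (1996, Thm. 1). Let $F$ be Hurwitz, $H=H^\top$, and $\Phi(s)=\begin{bmatrix}(sI-F)^{-1}G\\ I\end{bmatrix}$. Then $\Phi(j\omega)^*H\Phi(j\omega)\prec0$ for all $\omega$ if and only if
$$
H+\begin{bmatrix}F^\top\Pi+\Pi F&\Pi G\\ G^\top\Pi&0\end{bmatrix}\prec0 \tag{1}
$$
for some $\Pi=\Pi^\top$. The nonstrict version holds if $(F,G)$ is controllable.

Every stable transfer matrix of order at most $n$ has a normalized coprime factorization $NM^{-1}$ (Zhou et al., 1996, Ch. 13). The factors are stable of order at most $n$. At every frequency, $M$ is invertible and $N^*N+M^*M=I$.

### 2.2 Gaussian Measure and Volume

The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$. We also need three results on Gaussian measures.

**(G1)** An $a\times b$ Gaussian matrix has norm at most $\sqrt a+\sqrt b$ with probability at least $1/2$. Indeed, this number bounds the mean of the norm (Davidson and Szarek, 2001), and the mean bounds the median (Kwapień, 1994).

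**(G2)** The standard Gaussian measure of an intersection of closed, convex, origin-symmetric sets is at least the product of their measures (Royen, 2014).

**(G3)** For a nonempty compact convex set $\mathcal Z\subset\mathbb R^{1\times q}$ and a Gaussian vector $\gamma$,
$$
\operatorname{vol}(\mathcal Z)\le\Big(\frac{\pi^2e}{q^2}\Big)^{q/2}\Big(\mathbb E\max_{k\in\mathcal Z}k\gamma\Big)^q .
$$
This is Urysohn's inequality (Pisier, 1989, Ch. 1) combined with $\mathbb E|\gamma|\ge\sqrt{2q/\pi}$.

## 3. Problem Formulation

Consider the plant
$$
\dot x=Ax+B_uu+B_dd,\qquad y=Cx+Dd,
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $d,y\in\mathbb R^p$. Let $u=-Kx$ and $A_K=A-B_uK$. Set $B=[B_u\ \ B_d]$ and $r=\operatorname{rank}B\le m+p$.

**Assumption 1.** The matrix $B_u$ has full column rank, and either $D=0$ or $D+D^\top\succ0$.

This assumption holds throughout. Minimality of the closed loop is not assumed.

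A *storage matrix* is a matrix $P\succ0$ that, if $D=0$, also satisfies $B_d^\top P=C$. Define
$$
R_K(P)=A_K^\top P+PA_K+\Theta(P),
$$
where $\Theta(P)=0$ for $D=0$, and otherwise
$$
\Theta(P)=(PB_d-C^\top)(D+D^\top)^{-1}(B_d^\top P-C).
$$
By a Schur complement, $R_K(P)\prec0$ is the strict passivity LMI for the storage function $\frac12x^\top Px$, and $R_K(P)\preceq0$ is the nonstrict one. The *cell* of $P$ and the strict passivity region are
$$
\mathcal C(P)=\{K\mid R_K(P)\prec0\},\qquad \mathcal P^+=\bigcup_P\mathcal C(P).
$$
Their nonstrict counterparts are $\mathcal C_0(P)$ and $\mathcal P$. The vertex test of Gießler et al. (2026) accepts a polytope exactly when it lies in one strict or nonstrict cell, respectively.

A nonempty passivity region is unbounded, so its volume must be normalized. Arbitrary search boxes admit no general lower bound, since a small box can lie in a single cell. We instead restrict a part of the gain and leave the rest free.

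Let $V\supseteq\operatorname{im}B_u$ be a subspace of codimension $q\ge1$. A *slice* $\mathcal S$ consists of all gains with a prescribed restriction $K|_V$, and it has dimension $mq$. A *slice measure* is a measure $\mathrm d\mu=w(K|_V)\,\mathrm dK$ with a Borel function $w\ge0$. Corollary 7 shows that this includes ordinary volume on a natural bounded search region.

**Objective 1.** Determine how large $\mu(\mathcal C(P))$ can be relative to $\mu(\mathcal P^+)$.

The next lemma shows that the nonstrict test needs no separate treatment.

**Lemma 1.** *The set $\mathcal C_0(P)\setminus\mathcal C(P)$ has volume zero in $\mathbb R^{m\times n}$.*

*Proof.* On $\ker(B_u^\top P)$, the quadratic form of $R_K(P)$ does not depend on $K$. Suppose it is negative definite there. Then $K\in\mathcal C_0(P)$ implies $K+tB_u^\top P\in\mathcal C(P)$ for all $t>0$. Hence $\mathcal C_0(P)$ lies in the closure of the convex set $\mathcal C(P)$.

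Otherwise, some $x\ne0$ in this kernel has $x^\top R_K(P)x\ge0$ for all $K$. Every $K\in\mathcal C_0(P)$ then satisfies $R_K(P)x=0$. This determines $Kx$, so $\mathcal C_0(P)$ lies in a proper affine subspace. ∎

## 4. A Lower Bound for Every Plant

We proceed in three steps. First, each cell is enlarged to a convex subset of $\mathcal P^+$, for which it suffices to check $r$ state directions per frequency. Second, we show that such constraints leave a large volume. Third, we compare this volume with that of the cell.

### 4.1 Enlarging a Cell

Let $\mathcal E(P)$ be the union of the cells $\mathcal C(P')$ over all storage matrices with $P'B_u=PB_u$. Clearly, $\mathcal C(P)\subseteq\mathcal E(P)\subseteq\mathcal P^+$.

**Lemma 2.** *The set $\mathcal E(P)$ is open and convex. If $\mathcal C(P)\ne\emptyset$, there is a stable $n\times r$ transfer matrix $\Phi$ of order at most $n$, with full column rank at every frequency, such that*
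$$
\Phi(j\omega)^*R_K(P)\Phi(j\omega)\prec0\ \text{ for all }\omega\quad\Longrightarrow\quad K\in\mathcal E(P). \tag{2}
$$

*Proof.* The set is a union of open sets. If $P'B_u=PB_u$, then $P'A_K=P'A-PB_uK$ is jointly affine in $(K,P')$. Since $\Theta$ is matrix convex, $\mathcal E(P)$ is the projection of a convex set.

For $r=n$, take $\Phi=I$. Otherwise, choose coordinates in which $\operatorname{im}B$ is spanned by the last $r$ unit vectors and $P=\operatorname{diag}(P_1,P_2)$. The first $n-r$ rows $[F\ \ G]$ of $A_K$ do not depend on $K$. For a gain in $\mathcal C(P)$, the leading block of $R_K(P)\prec0$ gives $F^\top P_1+P_1F\prec0$. Thus $F$ is Hurwitz, and we take $\Phi$ as in Section 2.1.

If $K$ satisfies the premise of (2), the KYP lemma yields (1) with $H=R_K(P)$. Put $P'=\operatorname{diag}(P_1+\Pi,P_2)$. Then $P'B=PB$, so (1) reads $R_K(P')\prec0$. Its leading block gives $F^\top(P_1+\Pi)+(P_1+\Pi)F\prec0$, and hence $P'\succ0$. ∎

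**Remark 1.** Lemma 2 gives a relaxed vertex test. Assign a separate storage matrix $P_i$ to each vertex $K^i$, and require $R_{K^i}(P_i)\prec0$ and $P_iB_u=P_0B_u$. This is an LMI problem, and it accepts exactly the polytopes contained in some $\mathcal E(P)$.

### 4.2 Volume under Frequency-Wise Constraints

We first reduce the continuum of frequencies to $n$ samples.

**Lemma 3.** *Let $\chi$ be a real monic Hurwitz polynomial of degree $n\ge1$. There are frequencies $\omega_1,\dots,\omega_n$ such that*
$$
\|X\|_\infty\le\sqrt2\,\max_i\|X(j\omega_i)\|
$$
*whenever $\chi X$ is a real matrix polynomial of degree at most $n$.*

*Proof.* For a polynomial $h$ of degree at most $n$, let $\tilde h(t)=\cos^n(t)\,h(j\tan t)$. This is a homogeneous form of degree $n$ in $(\cos t,\sin t)$. Write $\tilde\chi=|\tilde\chi|e^{j\varphi}$ with $\varphi$ continuous and $\varphi(0)=0$. Since $\chi$ is real and Hurwitz, $\varphi$ is odd and strictly increasing, and $\varphi(t+\pi)=\varphi(t)+n\pi$.

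Call $t$ a node if $\varphi(t)\in\frac\pi4+\frac\pi2\mathbb Z$. Up to sign and period, there are $n$ nodes $t_i\in(0,\pi/2)$. Set $\omega_i=\tan t_i$.

Suppose $\|X\|_\infty=1$ is attained at $\omega=\tan t_0$. Choose complex unit vectors $a,b$ with $a^*Xb=h/\chi$ and $\tilde h(t_0)=|\tilde\chi(t_0)|$. Then $f=\operatorname{Re}\tilde h/|\tilde\chi|$ satisfies $|f(t)|\le\|X(j\tan t)\|\le1$ and $f(t_0)=1$.

For $0<\lambda<1$ and $\beta\in\mathbb R$, consider $e=\lambda f-\cos(\varphi-\beta)$. It alternates in sign at consecutive points where $\varphi-\beta\in\pi\mathbb Z$. Moreover, $|\tilde\chi|e$ is a nonzero real form of degree $n$, so it has at most $n$ zeros in a half-open interval of length $\pi$. Hence $e$ has exactly one zero between two consecutive such points.

Take $\beta=\varphi(t_0)-\arccos\lambda$. The zero with $0<\varphi-\beta<\pi$ is then $t_0$, and $e$ is positive from there to the right end of that interval. Letting $\lambda\to1$ gives
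$$
f(t)\ge\cos(\varphi(t)-\varphi(t_0))\qquad\text{for }0\le\varphi(t)-\varphi(t_0)\le\pi/4 .
$$
The same argument applies to the left of $t_0$. Some node lies within phase distance $\pi/4$ of $t_0$, and there $f\ge1/\sqrt2$. ∎

**Lemma 4.** *Let $\Psi$ be a stable $q\times r$ transfer matrix of order at most $n$, where $n\ge1$, and let $m\le r$. Then*
$$
\mathcal B=\{\Delta\in\mathbb R^{m\times q}\mid |\Delta\Psi(j\omega)v|\le|\Psi(j\omega)v|\ \text{ for all }\omega\text{ and }v\in\mathbb C^r\}
$$
*has volume at least $2^{-n}(2r)^{-mq/2}$.*

*Proof.* For $\eta>0$, define $\mathcal B_\eta$ by the weaker inequalities $|\Delta\Psi v|^2\le|\Psi v|^2+\eta^2|v|^2$. These sets decrease to $\mathcal B$ as $\eta\downarrow0$.

Let $\Psi/\eta=NM^{-1}$ be a normalized coprime factorization. For $v=Mv'$, we have $\Psi v=\eta Nv'$ and $|\Psi v|^2+\eta^2|v|^2=\eta^2|v'|^2$. Thus $\|\Delta N\|_\infty\le1$ implies $\Delta\in\mathcal B_\eta$.

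Choose a common Hurwitz denominator of $N$ of degree $n$, and take the frequencies $\omega_i$ of Lemma 3. Let $\Gamma$ be an $m\times q$ Gaussian matrix. Each $N(j\omega_i)$ is a contraction, and the real and imaginary parts of its columns span a space of dimension at most $2r$. By (G1), each event
$$
\|\Gamma N(j\omega_i)\|\le a:=(1+\sqrt2)\sqrt r
$$
has probability at least $1/2$. By (G2), all $n$ events hold together with probability at least $2^{-n}$. In that case, Lemma 3 gives $\Gamma\in\sqrt2a\,\mathcal B_\eta$.

Letting $\eta\downarrow0$, the set $\sqrt2a\,\mathcal B$ has Gaussian measure at least $2^{-n}$. The Gaussian density is at most $(2\pi)^{-mq/2}$, so $\operatorname{vol}(\mathcal B)\ge2^{-n}(\pi/a^2)^{mq/2}$. Finally, $\pi/(1+\sqrt2)^2>1/2$. ∎

### 4.3 Counting Storage Functions

**Theorem 5.** *For every storage matrix $P$ and every slice $\mathcal S$,*
$$
\operatorname{vol}(\mathcal C(P)\cap\mathcal S)\le\theta\operatorname{vol}(\mathcal E(P)\cap\mathcal S)\le\theta\operatorname{vol}(\mathcal P^+\cap\mathcal S),
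\qquad \theta=2^n\Big(\frac{35\,r}{q}\Big)^{mq/2},
$$
*where volumes are $mq$-dimensional and may be infinite.*

*Proof.* We may assume $\mathcal C(P)\cap\mathcal S\ne\emptyset$. Use coordinates $x=(x_1,x_2)$ along $V$ and its $P$-orthogonal complement. Write $K=[K_1\ \ K_2]$, so that $K_1$ is fixed on $\mathcal S$. Since $\operatorname{im}B_u\subseteq V$, we have $PB_u=\begin{bmatrix}J\\0\end{bmatrix}$ with $J$ of full column rank. Therefore,
$$
R_K(P)=\begin{bmatrix}R_{11}&R_{12}-JK_2\\ (R_{12}-JK_2)^\top&R_{22}\end{bmatrix},
$$
where the blocks $R_{ij}$ are constant on $\mathcal S$ and $R_{11}\prec0$.

Completing the square, the Schur complement of $R_{11}$ equals
$$
(K_2-K_c)^\top U(K_2-K_c)-\Sigma,\qquad U=-J^\top R_{11}^{-1}J\succ0,
$$
for constant matrices $K_c$ and $\Sigma$. It is negative definite for some $K_2$, so $\Sigma\succ0$. Introduce the affine coordinate $\Delta=U^{1/2}(K_2-K_c)\Sigma^{-1/2}$, which preserves volume ratios.

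In this coordinate, the cell is $\{\|\Delta\|<1\}$. Each row of such a matrix lies in the unit ball, so the cell has volume at most $(2\pi e/q)^{mq/2}$.

Maximizing over $x_1$ shows that every complex $x$ satisfies
$$
x^*R_K(P)x\le|\Delta\Sigma^{1/2}x_2|^2-|\Sigma^{1/2}x_2|^2. \tag{3}
$$
Express $\Phi$ from Lemma 2 in the present coordinates, and apply Lemma 4 to $\Psi=\Sigma^{1/2}[0\ \ I]\Phi$. Let $\Delta\in\lambda\mathcal B$ with $0<\lambda<1$, and let $x=\Phi(j\omega)v\neq0$. If $x_2\ne0$, then (3) gives $x^*R_K(P)x<0$. If $x_2=0$, the same follows from $R_{11}\prec0$. Hence $K\in\mathcal E(P)$ by (2).

Letting $\lambda\to1$, the set $\mathcal E(P)\cap\mathcal S$ has volume at least $2^{-n}(2r)^{-mq/2}$ in the coordinate $\Delta$. The claim follows from $4\pi e<35$. ∎

The factor $\theta$ depends only on dimensions, not on the conditioning of the plant. It is small once $q$ is a large multiple of $r$. We have not optimized the constant.

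**Corollary 6.** *Let $\mu$ be a slice measure with $0<\mu(\mathcal P^+)<\infty$. Suppose that $\ell$ sets of gains each admit a common storage matrix, for strict or nonstrict passivity, and that their union has measure at least $\kappa\mu(\mathcal P^+)$. Then*
$$
\ell\ge\kappa\,2^{-n}\Big(\frac{q}{35(m+p)}\Big)^{mq/2}.
$$

*Proof.* Lemma 1, Theorem 5, and Tonelli's theorem give $\mu(\mathcal C_0(P))\le\theta\mu(\mathcal P^+)$ for every $P$. Sum over the $\ell$ sets. ∎

For fixed $m$, $p$, $\kappa$, and $\dim V$, the bound is $n^{mn/2}e^{-O(n)}$. For controllable single-input plants, finiteness follows from a simple bandwidth restriction.

**Corollary 7.** *Let $m=1$, $n\ge3$, and $(A,B_u)$ be controllable. Write $\det(sI-A_K)=s^n+a_1s^{n-1}+a_2s^{n-2}+\cdots$, and choose $\rho$ such that*
$$
\mathcal P_\rho=\{K\in\mathcal P^+\mid a_1<\rho,\ a_2<\rho\}
$$
*is nonempty. Then $\mathcal P_\rho$ is open and bounded. Covering half of its volume requires at least*
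$$
2^{-n-1}\Big(\frac{n-2}{35(p+1)}\Big)^{(n-2)/2}
$$
*quadratic storage functions.*

*Proof.* The coefficients $a_1,a_2$ depend only on $KB_u$ and $KAB_u$. The restriction therefore defines a slice measure for $V=\operatorname{im}[B_u\ \ AB_u]$, with $q=n-2$.

A Hurwitz polynomial splits into real monic factors of degree one and two with positive coefficients. These coefficients are bounded by $a_1$ and $a_2$. By controllability, $K$ is an affine function of the characteristic polynomial, so $\mathcal P_\rho$ is bounded. It is open because $\mathcal P^+$ is open. Corollary 6 applies. ∎

## 5. Examples

The first two examples use a Laguerre filter of order $L$. Let $z=(1-s)/(1+s)$, and choose a controllable pair $(F,g)$ with $F\in\mathbb R^{L\times L}$ Hurwitz and
$$
(sI-F)^{-1}g=\psi(s)=\frac1{s+1}\begin{bmatrix}1&z&\cdots&z^{L-1}\end{bmatrix}^\top .
$$
Note that $1/(s+1)=(1+z)/2$ and $|\psi(j\omega)|^2=L/(1+\omega^2)$.

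### 5.1 A Plant That Attains the Bound

**Theorem 8.** *For all $m,L\ge1$ and $p\ge2m$, there is a plant with $r=p$ and $n=m+q$, where $q=(p-m)L$, with the following property. For $V=\operatorname{im}B_u$, some slice measure satisfies $0<\mu(\mathcal P^+)<\infty$, and some storage matrix satisfies*
$$
\mu(\mathcal C(P))\ge\frac12\Big(\frac{r}{6300\,q}\Big)^{mq/2}\mu(\mathcal P^+).
$$

*Proof.* Split $d=(d_1,d_2)\in\mathbb R^m\times\mathbb R^{p-m}$, and consider
$$
\dot\xi=u,\qquad \dot\zeta=(F\otimes I)\zeta+(g\otimes I)d_2,\qquad y=(d_1+2\xi,\ d_2).
$$
Write $u=-K_1\xi-K_2\zeta$, and let $w$ be the indicator function of $\|K_1-I\|\le1/2$.

We first bound the region from above. The closed-loop transfer matrix is $\begin{bmatrix}I&-2Q\\0&I\end{bmatrix}$ with $Q=(sI+K_1)^{-1}K_2(\psi\otimes I)$. Passivity forces $\|Q\|_\infty\le1$. Since $\|j\omega I+K_1\|\le\frac32|j\omega+1|$, the blocks $K_{2,l}$ of $K_2$ satisfy
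$$
\Big\|(1+z)^2\sum_{l=1}^LK_{2,l}z^{l-1}\Big\|\le6\qquad\text{for }|z|=1 .
$$
By Parseval's identity, the first $L$ coefficients of this matrix polynomial have total squared Frobenius norm at most $36m$. They depend on $K_2$ through a triangular map with unit diagonal. Thus, wherever $w=1$, the slice of $\mathcal P^+$ has volume at most $(72\pi e/q)^{mq/2}$.

Next, we construct a large cell. The KYP lemma gives $\Pi\succ0$ with $\frac{\mathrm d}{\mathrm dt}\zeta^\top\Pi\zeta\le|d_2|^2-|\zeta|^2/(2L)$. Moreover,
$$
\tfrac{\mathrm d}{\mathrm dt}\,2|\xi|^2\le-|\xi|^2+4\|K_2\|^2|\zeta|^2,\qquad d^\top y\ge|d_2|^2-|\xi|^2 .
$$
Hence $2|\xi|^2+\zeta^\top\Pi\zeta$ is a common storage function for all gains with $w=1$ and $\|K_2\|^2\le1/(8L)$.

Since $m\le q$, a Gaussian $m\times q$ matrix has norm at most $2\sqrt q$ with probability at least $1/2$. The bound on the Gaussian density shows that these $K_2$ fill a volume of at least $\frac12(\pi/(16Lq))^{mq/2}$. The ratio of the two volumes is at least $\frac12(1152eL)^{-mq/2}$. Lemma 1 and $L\le2q/r$ complete the proof. ∎

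Thus the ratio $r/q$ and the exponent $mq/2$ in Theorem 5 cannot be improved for $p\ge2m$.

### 5.2 Small Margins and Nonquadratic Storage Functions

Let $L=q=n-1\ge1$, and consider the plant
$$
\dot y=u+d,\qquad\dot\zeta=F\zeta+gy,\qquad u=-k_0y-k\zeta .
$$
For $0<\varepsilon\le1$, define
$$
\tau_k(\omega)=(1+\omega^2)\operatorname{Re}k\psi(j\omega),\qquad
\mathcal T=\{k\mid1\le\tau_k\le3\text{ on }\mathbb R\},\qquad
\mathcal T_\varepsilon=[\varepsilon,\infty)\times\mathcal T .
$$
The convex set $\mathcal T_\varepsilon$ of gains $(k_0,k)$ keeps the distance $\varepsilon$ from the face $k_0=0$ of the passivity region. A function $S$ *certifies* a gain if $\dot S\le dy$ for all states and all $d$.

**Theorem 9.** *Any family of continuously differentiable functions that together certify all gains in $\mathcal T_\varepsilon$ has at least $\big(q/(10^5\varepsilon)\big)^{q/2}$ members. Conversely, $\mathcal T_\varepsilon$ is covered by at most $(9q/\varepsilon)^{q/2}$ cells.*

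*Proof.* With $\omega=\tan(\vartheta/2)$,
$$
\tau_k\cos(\vartheta/2)=\sum_{l=1}^qk_l\cos\big((l-\tfrac12)\vartheta\big). \tag{4}
$$

*Upper bound.* By (4), orthogonality on $(0,\pi)$, and $|\tau_k-2|\le1$, the set $\mathcal T$ lies in the unit ball around $(2,0,\dots,0)$. It therefore has a $\sqrt{\varepsilon/q}$-net of at most $(9q/\varepsilon)^{q/2}$ points in $\mathcal T$.

A net point $k$ satisfies $\operatorname{Re}k\psi\ge|\psi|^2/q$. The nonstrict KYP lemma gives $\Pi$ with
$$
2\zeta^\top\Pi(F\zeta+gy)\le yk\zeta-|\zeta|^2/q,
$$
and setting $y=0$ shows $\Pi\succ0$. For $S=\frac12y^2+\zeta^\top\Pi\zeta$ and a gain $(k_0,k+\delta)$ with $k_0\ge\varepsilon$,
$$
\dot S-dy\le-\varepsilon y^2-y\,\delta\zeta-|\zeta|^2/q .
$$
This is negative definite whenever $|\delta|\le\sqrt{\varepsilon/q}$.

*Volume of $\mathcal T$.* By (4), $\tau_k=\sum_{l=0}^{q-1}t_l\cos l\vartheta$, where the map $k\mapsto t$ is triangular with diagonal $(1,2,\dots,2)$. We have $k\in\mathcal T$ if $|\sum_lt_lz^l-2|\le1$ on the unit circle. Apply Lemma 4 with $m=r=1$ to $\Psi=[1\ \ z\ \cdots\ z^{q-1}]^\top$, which has order at most $q$ and norm $\sqrt q$ at every frequency. These $t$ fill a volume of at least $(8q)^{-q/2}$, so
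$$
\operatorname{vol}(\mathcal T)\ge(32q)^{-q/2}. \tag{5}
$$

*Volume certified by one function.* Let $\mathcal Z$ be the compact convex set of $k\in\mathcal T$ for which $S$ certifies $(\varepsilon,k)$, and assume $\mathcal Z\ne\emptyset$. Since $d$ is arbitrary, $\partial S/\partial y=y$. Thus $S=\frac12y^2+S_0(\zeta)$. Put $\alpha=-\nabla S_0^\top F\zeta$ and $\beta=\nabla S_0^\top g$. The dissipation inequality reads $\varepsilon y^2+y(k\zeta-\beta)+\alpha\ge0$ for all $y$. Hence $\alpha\ge0$ and
$$
|k\zeta-\beta(\zeta)|\le2\sqrt{\varepsilon\alpha(\zeta)}\qquad\text{for all }k\in\mathcal Z. \tag{6}
$$
For any fixed $k\in\mathcal Z$, it follows that along $\dot\zeta=F\zeta+gy$,
$$
\dot S_0=-\alpha+\beta y\le-\alpha/2+yk\zeta+2\varepsilon y^2. \tag{7}
$$

Drive the filter by the stationary process
$$
y(t)=q^{-1/2}\sum_{i=1}^q(\gamma_i\cos\omega_it+\gamma_i'\sin\omega_it),\qquad \omega_i=\tan\frac{(2i-1)\pi}{4q},
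$$
with independent standard normal coefficients, and let $\zeta$ be the steady-state response. The corresponding angles $\vartheta_i$ average all cosine polynomials of degree below $2q$ exactly. Consequently, $\mathbb Ey^2=1$ and $\mathbb E\,yk\zeta\le3/2$. The covariance $Y$ of $\zeta$ is tridiagonal with diagonal $1/2$ and off-diagonal $1/4$, so $\det Y=(q+1)4^{-q}$.

Conditionally on the amplitudes $\gamma_i^2+\gamma_i'^2$, the process is bounded and stationary, so $\dot S_0$ has conditional mean zero. Taking expectations in (7) gives $\mathbb E\alpha\le3+4\varepsilon\le7$. By (6) and the symmetry of $\zeta$,
$$
\mathbb E\max_{k\in\mathcal Z}k\zeta=\tfrac12\,\mathbb E\Big(\max_{k\in\mathcal Z}k\zeta-\min_{k\in\mathcal Z}k\zeta\Big)\le2\sqrt{7\varepsilon}.
$$
Applying (G3) to $\mathcal ZY^{1/2}$ yields $\operatorname{vol}(\mathcal Z)\le(112\pi^2e\,\varepsilon/q^2)^{q/2}$. The lower bound follows from (5) and $32\cdot112\pi^2e<10^5$. ∎

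For this plant, every storage matrix satisfies $PB_u=C^\top$. A single set $\mathcal E(P)$ therefore equals the whole region $\mathcal P^+$. The count in Theorem 9 is caused entirely by requiring a common storage function.

**Remark 2.** Gießler et al. (2026, Sec. 5.1) leave open whether their unverified cubes next to $K_1=0$ are a numerical artifact. On that line, the upper-left entry of their matrix $\tilde M$ vanishes, so its off-diagonal entry must vanish too. This forces their scalar storage parameter to equal $1/(5+3K_2)$. No two gains on the line share a quadratic storage function, so every cube with an edge on it fails the test in exact arithmetic.

### 5.3 A Third-Order Plant without a Large Convex Subset

The last example concerns the second step of the indirect approach. It also shows that the number of storage functions has no upper bound in terms of the dimensions alone. Let
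$$
A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\quad B_u=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad B_d=\begin{bmatrix}-1\\0\\2\end{bmatrix},\quad C=\begin{bmatrix}1&0&1\end{bmatrix},\quad D=\varepsilon .
$$

**Proposition 10.** *Let $\mathcal W\subset\mathbb R^{1\times3}$ be a fixed compact box with $K^\circ=[4\ \ \tfrac32\ \ 3]$ in its interior. As $\varepsilon\downarrow0$, every convex subset of $\mathcal P\cap\mathcal W$ has volume $O(\sqrt\varepsilon)\operatorname{vol}(\mathcal P^+\cap\mathcal W)$, uniformly in the subset.*

*Proof.* For $K=[k_0\ \ k_1\ \ k_2]$, let $\chi(s)=s^3+k_2s^2+k_1s+k_0$. The closed-loop transfer function is
$$
T(s)=\varepsilon+\frac{s^2+(k_0-k_2)s+2-k_1}{\chi(s)} .
$$
With $t=\omega^2-1$ and $h(K)=2k_2-3k_0+k_0k_1$,
$$
|\chi(j\omega)|^2\operatorname{Re}T(j\omega)=\varepsilon|\chi(j\omega)|^2+(2k_2-k_0)t^2+h(K)t. \tag{8}
$$

Near $K^\circ$, the polynomial $\chi$ is Hurwitz, $2k_2-k_0\ge1$, and $|\chi(j\omega)|^2\ge c$ for some $c>0$. There, (8) and the KYP lemma show that $h(K)^2<4c\varepsilon$ implies $K\in\mathcal P^+$. Since $h(K^\circ)=0$ and $\partial h/\partial k_2=2$, the volume of $\mathcal P^+\cap\mathcal W$ is at least a constant times $\sqrt\varepsilon$.

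Conversely, the right-hand side of (8) is nonnegative on $\mathcal P$. Taking $t=\pm\sqrt\varepsilon$ gives $|h|\le\delta=O(\sqrt\varepsilon)$ on $\mathcal P\cap\mathcal W$.

Let $\mathcal Z$ be the closure of a convex subset of $\mathcal P\cap\mathcal W$. Evaluating $h$ at two points and their midpoint shows that every $v\in\mathcal Z-\mathcal Z$ satisfies $|v_0v_1|\le8\delta$. Let $w_0,w_1$ be the widths of $\mathcal Z$ in the directions $k_0,k_1$, and pick $v,v'\in\mathcal Z-\mathcal Z$ with $v_0=w_0$ and $v_1'=w_1$. Either $|v_1|\ge w_1/3$, or $|v_0'|\ge w_0/3$, or the first two entries of $(v+v')/2$ are at least $w_0/3$ and $w_1/3$. In each case, $w_0w_1\le72\delta$.

Every fiber of $\mathcal Z$ in the direction $k_2$ has length at most $\delta$. Hence $\operatorname{vol}(\mathcal Z)\le72\delta^2=O(\varepsilon)$. ∎

## 6. Conclusion and Outlook

For fixed numbers of inputs and ports, and slices that fix boundedly many gain entries, one quadratic storage function verifies a superexponentially small share of any passivity region of finite positive slice measure. Better polytopes cannot remove this loss. Allowing the storage matrices to differ while sharing $PB_u$ recovers the factor in Theorem 5, and no larger order can be guaranteed for $p\ge2m$.

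Three questions remain open. Sharpness is not established for $p<2m$. Nonquadratic storage functions are treated only for the plant of Section 5.2. Finally, it is not known how much LQR performance is lost with a given number of storage functions.

## References

Ball, K. and Pajor, A. (1990). Convex bodies with few faces. *Proc. Amer. Math. Soc.*, 110, 225–231.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Chang, J.S. and Yap, C.K. (1986). A polynomial solution for the potato-peeling problem. *Discrete Comput. Geom.*, 1, 155–182.

Crusius, C.A.R. and Trofino, A. (1999). Sufficient LMI conditions for output feedback control problems. *IEEE Trans. Autom. Control*, 44, 1053–1057.

Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

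de Oliveira, M.C., Bernussou, J., and Geromel, J.C. (1999). A new discrete-time robust stability condition. *Systems Control Lett.*, 37, 261–265.

Gießler, A. and Hohmann, S. (2026). A lifted Hessian–Riemannian gradient flow for LQR synthesis under passivity constraints. arXiv:2611.20757.

Gießler, A., Jané-Soneira, P., and Hohmann, S. (2026). Towards optimal passive feedback control of LTI systems under LQR performance. arXiv:2604.14854.

Gluskin, E.D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sb.*, 64, 85–96.

Henrion, D., Peaucelle, D., Arzelier, D., and Šebek, M. (2003a). Ellipsoidal approximation of the stability domain of a polynomial. *IEEE Trans. Autom. Control*, 48, 2255–2259.

Henrion, D., Šebek, M., and Kučera, V. (2003b). Positive polynomials and robust stabilization with fixed-order controllers. *IEEE Trans. Autom. Control*, 48, 1178–1186.

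Kwapień, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*. Birkhäuser.

Lee, D. (2026). When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification. arXiv:2612.42821.

Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

Rantzer, A. (1996). On the Kalman–Yakubovich–Popov lemma. *Systems Control Lett.*, 28, 7–10.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, 48, 139–145.

Willems, J.C. (1972). Dissipative dynamical systems, Part I: General theory. *Arch. Rational Mech. Anal.*, 45, 321–351.

Zhou, K., Doyle, J.C., and Glover, K. (1996). *Robust and Optimal Control*. Prentice Hall.
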